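\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{proposition}[Theorem]{Proposition}
\newtheorem{lemma}[Theorem]{Lemma}
\newtheorem{corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\mfR}{\mathfrak{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Exc}{\mathcal{E}}
\newcommand{\ADD}{\mathrm{ADD}}
\newcommand{\PFA}{\mathrm{PFA}}
\newcommand{\TRP}{T_{\mathrm{RP}}}
\newcommand{\define}{\triangleq}

\begin{document}
\title{Bayesian Quickest Detection of Propagating Spatial Events\\ with Exponentially Small Excess Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor network is to detect an event that starts at an unknown time and place and expands radially. Halme, Nitzan and Koivunen showed that, under deterministic propagation, thresholding the posterior probability of a change minimizes the average detection delay (ADD) up to an error $o(|\log\alpha|)$, where $\alpha$ is the false alarm level. In this paper, we show that the loss of the threshold test is exponentially small. Propagation may be random and the sensors may move. Suppose there are $M$ possible sources and the Chernoff information is at least $h$ per time slot. As $\alpha\to0$, no procedure with the same false alarm probability is faster than the threshold test by more than $2(M+1)/(e^h-1-2M)$ slots, provided the denominator is positive. For static sensors, the bound also holds in the rare event regime. Averaged over thresholds, the excess delay is $O(M^2e^{-2h})$, and the exponent $2h$ is exact for attenuating Gaussian signals. In large fields with a bounded and positive density of information, the excess delay vanishes faster than every power of $1/|\log\alpha|$. It is at most $\exp(-\kappa|\log\alpha|^{2/3})$ for deterministic propagation and $\exp(-\kappa|\log\alpha|^{1/2})$ for random propagation. All the upper bounds follow from one non-asymptotic inequality.
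\end{abstract}

\section{Introduction}
In quickest detection, an observer must announce a change in a data stream soon after it occurs, while rarely announcing it too early. For independent data with one known post-change law and a geometric change time, it is exactly optimal to stop when the posterior probability of a change crosses a threshold \cite{SHIRYAEV}. A network that monitors radio emissions, pollution or an epidemic faces a harder task, because the affected region grows from an unknown origin. The optimal decision then depends on the joint posterior of the origin and the size of the region. The threshold test remains easy to run, so it is important to know how much delay it gives up.

The radial propagation model studied here is due to Halme, Nitzan and Koivunen \cite{HNK}, who call the threshold test the radial propagation (RP) procedure. Their optimality theorem \cite[Thm.~4]{HNK} concerns a fixed field and deterministic propagation, and assumes that the normalized log-likelihood ratios converge sufficiently fast. It states that the ratio of the average detection delay (ADD) of the RP procedure to the optimal ADD tends to one as the bound $\alpha$ on the probability of false alarm (PFA) vanishes. This leaves room for an unbounded loss. Following \cite{RAGHAVAN}, they also motivate the procedure by a rare event limit, which comes without a bound on the delay.

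First-order optimality is known much more widely. In the Bayesian setting it holds for general dependent data \cite{TV}, for mixtures over post-change parameters \cite{TMIX}, and for hidden Markov models \cite{FUH}. In the minimax setting, first-order optimal rules are known for growing anomalies \cite{ROVATSOS} and for increasing information rates \cite{LIANG}. Finer results use i.i.d.\ post-change data. A bounded loss is obtained for multisensor CUSUM rules in \cite{FS}, and suitably weighted likelihood ratio statistics achieve an $o(1)$ loss in sequential testing \cite{LORDEN77,FT}. A recent survey is \cite{SURVEY}. Exact optimality of the threshold test for hidden Markov models is asserted in \cite{FORD}, but Proposition~\ref{prop:sharp} below shows that it fails in the present model.

In this paper, we bound the \emph{excess delay} of the threshold test, that is, the time that any other procedure can save without raising the PFA. To our knowledge, exponentially small bounds on this quantity have not been obtained before. Our contributions are the following:
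\begin{itemize}
\item We bound the optimal stopping time from both sides and deduce a non-asymptotic bound on the excess delay. It allows random propagation and arbitrary sensor trajectories (Theorems~\ref{thm:enclose} and \ref{thm:excess}).
\item In a fixed field, we replace the $o(|\log\alpha|)$ error of \cite{HNK} by an explicit constant that is exponentially small in the information collected per slot. If the conservative threshold of \cite{HNK} is kept, the bound grows by one slot (Theorem~\ref{thm:fixed} and Corollary~\ref{cor:alpha}).
\item In a large field, where the wavefront may still be expanding at the alarm, we show that the excess delay vanishes faster than every power of $1/|\log\alpha|$ (Theorem~\ref{thm:large} and Corollary~\ref{cor:alpha}).
\item For attenuating Gaussian signals, we find the exact exponent of the excess delay averaged over thresholds (Proposition~\ref{prop:sharp}).
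\end{itemize}

The idea of enclosing a Bayes rule between two posterior thresholds goes back to Schwarz \cite{SCHWARZ}, and Lorden \cite{LORDEN67} obtained thresholds with a bounded ratio. The use of one-sided tests to locate the optimal boundary is from \cite{LORDEN77}, and the weighted rule in our lower bound is adapted from \cite{LORDEN77,FT}. We add a restart argument that brings the ratio of the thresholds exponentially close to one, together with estimates for events that are still too small to be verified quickly.

Section~\ref{sec:model} gives the model. Section~\ref{sec:dp} studies the optimal stopping time, and Section~\ref{sec:rp} the threshold test. Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\subsection*{Notation}
We write $x^+=\max(x,0)$, $[M]=\{0,\dots,M-1\}$, and $\Ex[Y;E]=\Ex[Y\mathbf 1_E]$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line.

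\section{Model and problem formulation}\label{sec:model}
We use the model of \cite{HNK}. The change point $t$ has the prior
\[
\Prob(t=k)=\rho\beta^k,\quad k\ge0,\qquad \beta\define1-\rho\in(0,1).
\]
The source $O$ is uniform on $\{o_m:m\in[M]\}\subset\mathbb R^2$. The radius of the event is $R_n=0$ for $n<t$, and $R_t=1$. In each later slot it grows by one with probability $\rho_1\in(0,1]$, until it reaches the value $\mfR$ at which the whole field is covered. The change point, the source and the growth steps are independent.

In slot $n\ge1$, the sensors occupy a known, deterministic, finite set $\mathcal A_n$. The network is \emph{static} if $\mathcal A_n$ does not depend on $n$. The sensor at $a\in\mathcal A_n$ observes $X_n^{(a)}$. Its density is $f_1^{(a,O)}$ if $\|a-O\|<R_n$, and $f_0$ otherwise. Each $f_1^{(a,o)}$ vanishes where $f_0$ does. Given $O$ and the radius process, all observations are independent. Let $\mathbf X_n$ collect the observations of slot $n$, and let $\Prob_\infty$ be the law under which they all have density $f_0$.

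Stopping times refer to the filtration $\F_n$ generated by $\mathbf X_1,\dots,\mathbf X_n$ and an independent uniform variable, so randomization is allowed. Define
\[
\ADD(T)\define\Ex(T-t)^+,\qquad \PFA(T)\define\Prob(T<t),\qquad \Delta_\alpha\define\{T:\PFA(T)\le\alpha\}.
\]
The excess delay of $T$ is
\[
\Exc(T)\define\ADD(T)-\inf\{\ADD(T'):\PFA(T')\le\PFA(T)\}.
\]

\section{Dynamic programming bounds for the optimal stopping time}\label{sec:dp}
\subsection{Posterior odds and restart values}
Let $\pi_n\define\Prob(t>n\mid\F_n)$, which is positive. The posterior odds of a change, and the part due to events of radius less than $r$, are
\[
\Lambda_n\define\frac{1-\pi_n}{\pi_n},\qquad \Lambda_n^{<r}\define\frac{\Prob(1\le R_n<r\mid\F_n)}{\pi_n}.
\]
For $E\in\F_n$ we have
\begin{equation}\label{eq:odds}
\Prob(E,t>n)=\Ex[\pi_n;E]=\beta^{n+1}\Prob_\infty(E),\qquad \Prob(E,t\le n)=\Ex[\pi_n\Lambda_n;E].
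\end{equation}

For a cost $c>0$, define the loss $\ell(T)\define\mathbf 1\{T<t\}+c(T-t)^+$ and the Bayes risk
\[
B(T)\define\Ex\ell(T)=\Ex\Big[\pi_T+c\sum_{n<T}(1-\pi_n)\Big].
\]
The cost in brackets is nonnegative and tends to infinity a.s.\ with the time index. Hence a minimizer $T^*$ exists \cite[Ch.~4]{CRS}. We call it a Bayes rule.

Let $V_n(c)$ be the infimum of $\Ex[\ell(T)\mid t>n]$ over rules $T>n$ that use only $\mathbf X_{n+1},\mathbf X_{n+2},\dots$. This is the Bayes risk of the problem restarted after slot $n$. Put
\[
u_n\define1-V_n(c),\qquad u_-\define\inf_nu_n,\qquad u_+\define\sup_nu_n .
\]
The rule $T=n+1$ shows that $\rho\le u_n\le1$. In a static network, $u_-=u_+$.

Given $t>n$, the past $\F_n$ is independent of $(t,\mathbf X_{n+1},\mathbf X_{n+2},\dots)$. So if $E\in\F_n$ and $T>n$ on $E$, conditioning on the past gives
\begin{equation}\label{eq:restart}
\Ex[\ell(T);E,t>n]\ge V_n(c)\,\Prob(E,t>n).
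\end{equation}
On $E\cap\{t\le n\}$ we have $\ell(T)-\ell(n)\ge c$. Together with \eqref{eq:odds} and \eqref{eq:restart}, this yields
\begin{equation}\label{eq:late}
\Ex[\ell(T)-\ell(n);E]\ge\Ex[(c\Lambda_n-u_+)\pi_n;E].
\end{equation}

\subsection{Bounds on the optimal stopping time}
Inequality \eqref{eq:late} limits the benefit of waiting. To see when waiting does help, we let the observer check a tentative alarm against fresh data.

Fix $r\in\{1,\dots,\mfR\}$. A \emph{confirmation test} with parameters $\varepsilon\ge0$, $\mu\ge1$, $w>0$ is a family $(N_n)_{n\ge0}$, where $N_n\ge1$ is a possibly infinite stopping time of $\mathbf X_{n+1},\mathbf X_{n+2},\dots$, such that
\begin{align}
\Prob(n+N_n<t\mid t>n)&\le\varepsilon,\label{eq:conf1}\\
\Ex[N_n\mid O,R_n]&\le\mu+w\mathbf 1\{R_n<r\}\quad\text{on }\{R_n\ge1\}.\label{eq:conf2}
\end{align}
If many sensors lie within distance $r$ of every source, a single slot nearly always settles the matter. Then $\varepsilon$ is close to zero and $\mu$ is close to one.

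\begin{Theorem}\label{thm:enclose}
For every $c>0$, every confirmation test and every Bayes rule $T^*$, almost surely
\[
c\Lambda_n\le u_+\ \text{ for all }n<T^*,\qquad\text{and}\qquad c\big(\mu\Lambda_{T^*}+w\Lambda^{<r}_{T^*}\big)\ge u_--\varepsilon u_+ .
\]
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:enclose}.
\end{proof}

For a static network and $r=1$, the theorem places $T^*$ between two threshold tests whose levels have ratio $\mu/(1-\varepsilon)$. This holds for all $c$ and $\rho$.

\section{Excess delay of the threshold procedure for radial propagation}\label{sec:rp}
We call $T$ a \emph{threshold test with level} $A>0$ if $\Lambda_n\le A$ for $n<T$ and $\Lambda_T\ge A$ when $T<\infty$. Ties may be broken in any way. By \eqref{eq:odds}, such a test has $\ADD(T)\le A/\rho<\infty$ and $\PFA(T)=\Ex\pi_T\le1/(1+A)$. The basic example is $T_A\define\inf\{n\ge0:\Lambda_n\ge A\}$. The RP procedure of \cite{HNK} is $\TRP=T_A$ with $A=(1-\alpha)/\alpha$.

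\begin{Theorem}\label{thm:excess}
Fix a confirmation test, a threshold test $T$ with level $A$, and $\xi>0$. Let $v\define\sup_nV_n(1/A)$, suppose that $\varepsilon+v<1$, and put
\[
\Gamma_v\define\frac{\mu+w\xi}{1-\varepsilon-v},\qquad G\define\{\Lambda_n^{<r}\ge\xi A\text{ for some }n<T\},\qquad\delta\define\Ex[(T-t)^+;G].
\]
Then
\begin{align}
\Exc(T)&\le(\Gamma_v-1)\,\Prob(t\le T,\ \Lambda_T<\Gamma_vA)+\delta,\label{eq:main1}\\
\ADD(T)-\inf_{T'\in\Delta_\alpha}\ADD(T')&\le\alpha A\Gamma_v+\delta\qquad\text{for all }\alpha\in(0,1).\label{eq:main2}
\end{align}
In a static network, \eqref{eq:main1} holds with $v$ replaced by $0$ whenever $\varepsilon<1$.
\end{Theorem}
\begin{proof}
We first choose $c$ so that
\begin{equation}\label{eq:c}
c(\mu+w\xi)A\le u_--\varepsilon u_+,\qquad u_+\le c\,\Gamma_vA .
\end{equation}
In general, take $c=1/(\Gamma_vA)\le1/A$. Since $V_n$ is nondecreasing in $c$, we have $1-v\le u_-\le u_+\le1$, and \eqref{eq:c} follows. In a static network, $u_n=u(c)$ is convex in $c$, hence continuous, and lies in $[\rho,1]$. Therefore $u(c)/c=\Gamma_0A$ has a solution, and it satisfies \eqref{eq:c} with $v=0$.

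Let $T^*$ be a Bayes rule for this $c$. On $\{T^*<T\}$ we have $\Lambda_{T^*}\le A$. Theorem~\ref{thm:enclose} and \eqref{eq:c} then force $\Lambda_{T^*}^{<r}\ge\xi A$, so $G$ occurs. On the same event, $\ell(T)-\ell(T^*)\le c(T-t)^+$. On $\{T^*>T\}$, apply \eqref{eq:late} to $T^*$ with $E=\{T=n<T^*\}$ and sum over $n$. Altogether,
\begin{equation}\label{eq:regret}
B(T)-B(T^*)\le\Ex[(u_+-c\Lambda_T)^+\pi_T]+c\delta .
\end{equation}
By \eqref{eq:c} and $\Lambda_T\ge A$,
\[
(u_+-c\Lambda_T)^+\pi_T\le c\Big(\frac{\Gamma_vA}{\Lambda_T}-1\Big)^+(1-\pi_T)\le c(\Gamma_v-1)\mathbf 1\{\Lambda_T<\Gamma_vA\}(1-\pi_T).
\]
Since $c\,\Exc(T)\le B(T)-B(T^*)$, this proves \eqref{eq:main1}.

The expectation in \eqref{eq:regret} is also at most $\Ex\pi_T=\PFA(T)$. Hence $c\,\ADD(T)-c\delta\le B(T^*)\le\alpha+c\,\ADD(T')$ for every $T'\in\Delta_\alpha$. With $c=1/(\Gamma_vA)$, this is \eqref{eq:main2}.
\end{proof}

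\begin{remark}
The optimality statement of \cite[Thm.~4]{HNK} already follows from the test $N_n\equiv1$, which ignores the data and has $r=1$, $\varepsilon=\beta$, $\mu=1$ and $\delta=0$. Indeed, $v\le\inf_{j\ge1}(\beta^j+j/A)\to0$ as $A\to\infty$. So for $\TRP$ the right side of \eqref{eq:main2} is negligible compared with the optimal ADD, which diverges by \cite[Lemma~3]{HNK}. The much smaller bounds below come from tests that use the data.
\end{remark}

To construct such tests, we measure the information available within distance $r$ of a source. Let $\mathcal A_{n,m}(r)\define\{a\in\mathcal A_n:\|a-o_m\|<r\}$, fix $p\in(1,2]$, and define
\begin{align*}
h(r)&\define\min_{m}\ \sup_{0<s<1}\ \inf_{n\ge1}\sum_{a\in\mathcal A_{n,m}(r)}-\log\int\big(f_1^{(a,o_m)}\big)^sf_0^{1-s},\\
g(r)&\define1+|\log\beta|+\sup_{n,m}\sum_{a\in\mathcal A_{n,m}(r)}\frac1p\log\int\big(f_1^{(a,o_m)}/f_0\big)^pf_0 .
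\end{align*}
Thus $h(r)$ is a Chernoff information guaranteed in every slot, while $g(r)$ limits how fast evidence can accumulate. Let $W_r\define\min\{j\ge0:R_{t+j}\ge r\}$. It is a sum of $r-1$ independent geometric variables of mean $1/\rho_1$.

\begin{lemma}\label{lem:est}
Let $1\le r\le\mfR$, let $i,j,J$ be positive integers, and let $T$ be a threshold test with level $A$.
\begin{enumerate}
\item[(a)] If $h(r)>0$, put $\eta_i\define2e^{-ih(r)}/(1-e^{-h(r)})$. There is a confirmation test with $\varepsilon=M\eta_i$, $\mu=2i-1+\eta_i$ and $w=2r/\rho_1$.
\item[(b)] $\Prob(T-t>j)\le(1+MA/\rho)e^{-jh(r)/2}+\Prob(W_r>j/2)$.
\item[(c)] If $A\ge1$, the event $G$ of Theorem~\ref{thm:excess} satisfies
\[
\Prob(G)\le\frac4\xi\Big[\Prob(W_r>J)+\Big(\frac{2\rho}{\xi A}\Big)^{p-1}e^{pJg(r)}\Big].
\]
\item[(d)] If $r=\min(J,\mfR)$ and $g(r)<\infty$, then $\Prob(0\le T-t<J)\le\PFA(T)^{1-1/p}e^{Jg(r)}$.
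\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:est}.
\end{proof}

As a first consequence, take $r=i=1$. Then $G$ is empty and we may let $\xi\to0$. So in a static network with $e^{h(1)}>2M+1$, every threshold test satisfies
\[
\Exc(T)\le\frac{2(M+1)}{e^{h(1)}-1-2M}\qquad\text{for all }A,\ \rho,\ \rho_1\text{ and }\mfR .
\]
This uses only the sensors next to the source. We show next that, when $A/\rho$ is large, distant sensors count as well.

\subsection{Asymptotic optimality in a fixed field}
From here on, $b\define\log(A/\rho)$. It grows both as $\alpha\to0$ and in the rare event regime $\rho\to0$. Let $h\define h(\mfR)$, take $\eta_i$ from Lemma~\ref{lem:est} with $r=\mfR$, and define
\[
\Gamma\define\min\Big\{\frac{2i-1+\eta_i}{1-M\eta_i}:\ i\ge1,\ M\eta_i<1\Big\}.
\]
This constant depends only on $M$ and $h$, and it is finite whenever $h>0$. The choice $i=1$ gives
\begin{equation}\label{eq:Gamma}
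\Gamma-1\le\frac{2(M+1)}{e^h-1-2M}\qquad\text{if }e^h>2M+1 .
\end{equation}
We also consider the excess delay averaged over thresholds,
\[
\bar\Exc(y)\define\frac1y\int_0^y\Exc(T_{e^x})\,dx .
\]
The integrand is a difference of two monotone functions, so it is measurable.

\begin{Theorem}\label{thm:fixed}
Fix the sources, the sensor trajectories, the densities, $\rho_1\in(0,1]$ and $\bar\rho<1$. Suppose that $h>0$ and $g(\mfR)<\infty$. There are $C,\kappa>0$ such that the following hold for all $\rho\le\bar\rho$.
\begin{enumerate}
\item[(a)] If $A\ge1$, $b\ge C$ and $b/A\le1/C$, every threshold test $T$ with level $A$ satisfies
\[
\Exc(T)\le\Gamma-1+Ce^{-\kappa b}+Cb/A .
\]
In a static network, the term $Cb/A$ and the condition on $b/A$ can be dropped.
\item[(b)] If $A=(1-\alpha)/\alpha$ satisfies the three conditions in (a), then
\[
\ADD(\TRP)-\inf_{T\in\Delta_\alpha}\ADD(T)\le\Gamma+Ce^{-\kappa b}+Cb/A .
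\]
\item[(c)] $\limsup_{y\to\infty}\bar\Exc(y)\le2(\Gamma-1)^2/h$.
\end{enumerate}
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:asymp}.
\end{proof}

The normalized log-likelihood ratios need not converge, so the sensors may move without any long-run pattern. For an example, let $f_0=\mathcal N(0,1)$, and suppose that in each slot there are $L$ sensors whose post-change laws are centered Gaussians with variances in $[2,10]$. The choice $s=1/2$ gives $e^h\ge(9/8)^{L/4}$. For $L=600$ and $M=50$, the limiting bound \eqref{eq:Gamma} is less than $3\times10^{-6}$ slots.

\subsection{Asymptotic optimality in a large field}
We now allow $\mfR$ to be arbitrarily large. Assume that, for some $r_0\le\mfR$ and $\lambda_1,\lambda_2>0$,
\begin{equation}\label{eq:density}
h(r)\ge\lambda_1r^2\quad(r_0\le r\le\mfR),\qquad g(r)\le\lambda_2r^2\quad(1\le r\le\mfR).
\end{equation}
For example, take a square field in which each unit cell always holds at least one and at most a fixed number of sensors, with a common $f_1\ne f_0$ such that $f_1/f_0\in L^p(f_0)$. Then \eqref{eq:density} holds with constants that do not grow with the field. Put
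\[
\chi\define\begin{cases}2/3,&\rho_1=1,\\ 1/2,&\rho_1<1,\end{cases}\qquad\qquad\nu\define\min(\mfR^2,b^{\chi}).
\]

\begin{Theorem}\label{thm:large}
Assume \eqref{eq:density}. There are $C,\kappa>0$, depending only on $r_0,\lambda_1,\lambda_2,p$ and $\rho_1$, with the following property. If $A\ge1$, $\nu\ge C$, $\log M\le\kappa\nu$ and $b/A\le1/C$, then every threshold test $T$ with level $A$ satisfies
\[
\Exc(T)\le Ce^{-\kappa\nu}+Cb/A .
\]
In a static network, the term $Cb/A$ and the condition on $b/A$ can be dropped.
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:asymp}.
\end{proof}

Both theorems can be restated for the constrained problem of \cite{HNK}.

\begin{corollary}\label{cor:alpha}
Fix $\rho$ and $\rho_1$. For every $\alpha\in(0,\beta)$ there is a threshold test $T^{(\alpha)}$ with $\PFA(T^{(\alpha)})=\alpha$.
\begin{enumerate}
\item[(a)] Under the assumptions of Theorem~\ref{thm:fixed},
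\[
\limsup_{\alpha\to0}\Big[\ADD(T^{(\alpha)})-\inf_{T\in\Delta_\alpha}\ADD(T)\Big]\le\Gamma-1 .
\]
\item[(b)] Let the field depend on $\alpha$. Suppose that \eqref{eq:density} holds with fixed $r_0,\lambda_1,\lambda_2,p$, that $\mfR^2\ge|\log\alpha|^\chi$, and that $\log M=o(|\log\alpha|^\chi)$. Then, for some $\kappa>0$ and all small $\alpha$,
\[
\ADD(T^{(\alpha)})-\inf_{T\in\Delta_\alpha}\ADD(T)\le\exp(-\kappa|\log\alpha|^{\chi}).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:alpha}.
\end{proof}

\subsection{Detection of attenuating signals}
We use the path loss model of \cite{HNK} to show that the exponent in Theorem~\ref{thm:fixed}(c) cannot be improved. Consider a fixed static network in which each site supplies $L$ independent samples per slot, for instance from $L$ sensors. A sample is $\mathcal N(0,\sigma^2)$ before the event reaches its site $a$. Afterwards it is
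\[
\mathcal N\big(0,\ \sigma^2+\gamma^2/\max(\|a-O\|,1)^{\theta}\big),
\]
where $\gamma^2>0$ is the signal power and $\theta>0$ is the path loss exponent.

Take one sample from each site. Let $\varphi_m$ be their joint density when source $o_m$ covers the field, and let $\varphi$ be their joint density under noise. Put $h_m\define\sup_{0<s<1}-\log\int\varphi_m^s\varphi^{1-s}>0$. Then $h=L\min_mh_m$.

\begin{proposition}\label{prop:sharp}
Fix $\rho$ and $\rho_1$. Suppose that the densities $\varphi_m$ are distinct and that the numbers $h_m$ are not all equal. Then, as $L\to\infty$,
\[
\liminf_{y\to\infty}\bar\Exc(y)=e^{-(2+o(1))h}\qquad\text{and}\qquad\limsup_{y\to\infty}\bar\Exc(y)=e^{-(2+o(1))h}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

In particular, the excess delay in a fixed field need not vanish as $A\to\infty$. So the constant $\Gamma-1$ in Theorem~\ref{thm:fixed}(a) cannot be replaced by zero.

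\section{Conclusion}\label{sec:concl}
We bounded the delay that is lost by thresholding the posterior probability of a propagating event. In a fixed field, the limiting loss is exponentially small in the information collected per slot, and its average over thresholds has an exact exponent for attenuating signals. In a large field, the loss vanishes faster than every power of $1/|\log\alpha|$. In a well-instrumented field, solving the full dynamic program therefore gains almost nothing.

Some questions remain. We have proved sharpness only for the average over thresholds, and we do not know whether the powers $2/3$ and $1/2$ are best possible. The large-field condition \eqref{eq:density} excludes signals whose information per unit area decays to zero with distance. Theorem~\ref{thm:excess} and Lemma~\ref{lem:est} still apply to such signals, but we have not worked out the resulting rates.

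\appendices
\section{Proof of Theorem \ref{thm:enclose}}\label{app:enclose}
Let $E=\{T^*>n,\ c\Lambda_n>u_+\}$. If $\Prob(E)>0$, then by \eqref{eq:late} stopping at $n$ on $E$ would strictly reduce the risk. This proves the first claim.

For the second claim, fix $n$ and $\zeta>0$. Choose a rule $T^\circ>n$ that uses only the data after slot $n$ and has $\Ex[\ell(T^\circ)\mid t>n]\le V_n(c)+\zeta$. Run it in parallel with the confirmation test, and stop at
\[
T'\define\min(n+N_n,T^\circ).
\]
For $j>n$, let $D_j\define\{n+N_n=j<T^\circ\}\in\F_j$. Outside $\bigcup_jD_j$ we have $T'=T^\circ$. On $D_j\cap\{t\le j\}$ we have $\ell(T')\le\ell(T^\circ)$. On $D_j\cap\{t>j\}$ we have $\ell(T')=1$, and \eqref{eq:restart} at slot $j$ gives
\[
\Ex[\ell(T')-\ell(T^\circ);D_j,t>j]\le u_j\,\Prob(D_j,t>j).
\]
Summing over $j$ and using \eqref{eq:conf1}, we obtain
\begin{equation}\label{eq:null}
\Ex[\ell(T')\mid t>n]\le V_n(c)+\zeta+\varepsilon u_+\le1-u_-+\varepsilon u_++\zeta .
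\end{equation}

On $\{t\le n\}$ we have $\ell(T')-\ell(n)\le cN_n$. Given $(O,R_n)$, the future data are independent of $\F_n$. Hence \eqref{eq:conf2} gives
\[
\Ex[N_n\mathbf 1\{t\le n\}\mid\F_n]\le\pi_n(\mu\Lambda_n+w\Lambda_n^{<r}).
\]
On $\{t>n\}$ we have $\ell(n)=1$, and $\ell(T')$ is conditionally independent of $\F_n$. Combining these facts with \eqref{eq:null}, for every $E\in\F_n$,
\[
\Ex[\ell(T')-\ell(n);E]\le\Ex\big[\pi_n\big(c(\mu\Lambda_n+w\Lambda_n^{<r})-u_-+\varepsilon u_++\zeta\big);E\big].
\]
Take $E=\{T^*=n,\ c(\mu\Lambda_n+w\Lambda_n^{<r})<u_--\varepsilon u_+\}$. If $\Prob(E)>0$, the right side is negative for small $\zeta$. Replacing $T^*$ by $T'$ on $E$ would then reduce the risk. So $\Prob(E)=0$ for every $n$. \hfill$\square$

\section{Proof of Lemma \ref{lem:est}}\label{app:est}
Define
\[
Z_{k,m}\define\sum_{a\in\mathcal A_{k,m}(r)}\log\frac{f_1^{(a,o_m)}}{f_0}(X_k^{(a)}),\qquad
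H_{n,j}\define\Big\{\max_m\sum_{k=n+\lfloor j/2\rfloor+1}^{n+j}Z_{k,m}\ge0\Big\}.
\]
Apply Markov's inequality to $\exp(s\sum_kZ_{k,m})$, optimize over $s$ for each $m$, and sum over $m$. This gives
\begin{equation}\label{eq:ch0}
\Prob_\infty(H_{n,j})\le Me^{-\lceil j/2\rceil h(r)} .
\end{equation}
If $O=o_m$ and $R_{n+\lfloor j/2\rfloor}\ge r$, every observation in the $m$th sum has its post-change density. Markov's inequality for $\exp((s-1)\sum_kZ_{k,m})$ then gives
\begin{equation}\label{eq:ch1}
\Prob\big(H_{n,j}^c\mid O,(R_k)_{k\ge0}\big)\le e^{-\lceil j/2\rceil h(r)}+\mathbf 1\{R_{n+\lfloor j/2\rfloor}<r\}.
\end{equation}

\emph{Part (a).} Let $N_n\define\inf\{j\ge2i-1:H_{n,j}\text{ occurs}\}$. Since $\sum_{j\ge2i-1}e^{-\lceil j/2\rceil h(r)}=\eta_i$, inequality \eqref{eq:ch0} gives \eqref{eq:conf1} with $\varepsilon=M\eta_i$. Next,
\[
N_n\le2i-1+\sum_{j\ge2i-1}\mathbf 1_{H_{n,j}^c}.
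\]
On $\{R_n\ge1\}$ we have $\sum_{j\ge0}\Prob(R_{n+\lfloor j/2\rfloor}<r\mid O,R_n)=2(r-R_n)^+/\rho_1$. Thus \eqref{eq:ch1} gives \eqref{eq:conf2}.

\emph{Part (b).} If $T>k+j$, then $\Lambda_{k+j}\le A$. So \eqref{eq:odds} at slot $k+j$ gives
\[
\Prob(t=k,T>k+j)\le A\beta^{k+j+1}\Prob_\infty(H_{k,j})+\Prob(t=k,H_{k,j}^c).
\]
Sum over $k\ge0$ and use \eqref{eq:ch0} and \eqref{eq:ch1}.

\emph{A moment bound.} For the remaining parts we may assume $g(r)<\infty$. Let
\[
Y_n\define\Prob(1\le R_n\le r,\ n-t<J\mid\F_n)/\pi_n .
\]
By Bayes' rule, $Y_n$ is a sum over the ages $j=n-t\le\min(n,J-1)$. The $j$th term is $\rho\beta^{-j-1}$ times a mixture of likelihood ratios over sources and radius paths, with total weight at most one. Each likelihood ratio involves at most $j+1$ slots, and only sensors within distance $r$ of its source. By independence, its norm in $L^p(\Prob_\infty)$ is at most $(\beta e^{g(r)-1})^{j+1}$. Minkowski's inequality gives
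\begin{equation}\label{eq:mom}
(\Ex_\infty Y_n^p)^{1/p}\le\rho Je^{J(g(r)-1)}\le\rho e^{Jg(r)} .
\end{equation}

\emph{Part (c).} If $R_n<r$ and $n-t\ge J$, then $W_r>J$. Also $\pi_n\ge1/(2A)$ for $n<T$. Hence, for $n<T$,
\[
\Lambda_n^{<r}\le Y_n+2A\,\Prob(W_r>J\mid\F_n).
\]
So on $G$, either $\Prob(W_r>J\mid\F_n)\ge\xi/4$ for some $n$, or $Y_n\ge\xi A/2$ for some $n<T$. By Doob's maximal inequality, the first event has probability at most $(4/\xi)\Prob(W_r>J)$. By \eqref{eq:odds}, Markov's inequality and \eqref{eq:mom}, the second has probability at most
\[
\sum_n2A\,\Ex[\pi_n;Y_n\ge\xi A/2]\le\frac{2A}\rho\Big(\frac{2\rho}{\xi A}\Big)^pe^{pJg(r)}=\frac4\xi\Big(\frac{2\rho}{\xi A}\Big)^{p-1}e^{pJg(r)} .
\]

\emph{Part (d).} For $r=\min(J,\mfR)$, the event in the definition of $Y_n$ is $\{0\le n-t<J\}$. By H\"older's inequality and \eqref{eq:odds},
\[
\Prob(0\le T-t<J)=\Ex[Y_T;T<t]\le\PFA(T)^{1-1/p}\Big(\sum_n\beta^{n+1}\Ex_\infty Y_n^p\Big)^{1/p}.
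\]
By \eqref{eq:mom}, the sum is at most $\rho^{p-1}e^{pJg(r)}\le e^{pJg(r)}$. \hfill$\square$

\section{Proofs of Theorems \ref{thm:fixed} and \ref{thm:large}}\label{app:asymp}
We begin with estimates common to both theorems. Apply Lemma~\ref{lem:est}(b) with $r=\mfR$ for Theorem~\ref{thm:fixed}. For Theorem~\ref{thm:large}, apply it with $r=r_0$, noting that $\log M\le b$ if $\kappa\le1$ and $b\ge1$. In both cases,
\[
\Prob(T-t>j)\le\min(1,Ce^{2b-\kappa j}),
\]
so $(T-t)^+$ has $L^2$ norm at most $Cb$ for $b\ge1$.

The proof of Lemma~\ref{lem:est}(b) is unaffected by observations in slot $0$. It therefore applies to the problem restarted after any slot $n$, with the same constants. Using a threshold test with level $A$ in that problem gives $V_n(1/A)\le1/(1+A)+Cb/A$. With the Cauchy--Schwarz inequality for $\delta$, we get
\begin{equation}\label{eq:common}
v\le Cb/A,\qquad\delta\le Cb\sqrt{\Prob(G)} .
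\end{equation}

\subsection{Proof of Theorem \ref{thm:fixed}}
Take $r=\mfR$ and the test of Lemma~\ref{lem:est}(a) whose index $i$ attains $\Gamma$. Let $\bar g$ be the value of $g(\mfR)$ at $\rho=\bar\rho$, and put $J=\lceil(p-1)b/(2p\bar g)\rceil$. Then
\[
(\rho/A)^{p-1}e^{pJg(\mfR)}\le Ce^{-(p-1)b/2},\qquad\Prob(W_\mfR>J)\le Ce^{-\kappa b}.
\]
By Lemma~\ref{lem:est}(c), there is $\kappa_1>0$ with $\Prob(G)\le C\xi^{-2}e^{-4\kappa_1b}$ for all $\xi\le1$. Choose $\xi=e^{-\kappa_1b}$. Then \eqref{eq:common} gives $\delta\le Cbe^{-\kappa_1b}$. When $b/A$ is small enough, it also gives $\varepsilon+v<1$ and
\[
\Gamma_v\le\Gamma+Ce^{-\kappa_1b}+Cb/A .
\]
Parts (a) and (b) now follow from \eqref{eq:main1} and \eqref{eq:main2}, since $\alpha A\le1$ for $\TRP$. For a static network, use \eqref{eq:main1} with $v=0$.

For (c), fix $\rho$ and $\Gamma'>\Gamma$. As $A\to\infty$, we have $\delta\to0$ and eventually $\Gamma_v\le\Gamma'$. On $\{t\le T_A,\ \Lambda_{T_A}<\Gamma'A\}$, the delay of $T_{\Gamma'A}$ exceeds that of $T_A$ by at least one. So \eqref{eq:main1} gives
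\[
\Exc(T_A)\le(\Gamma'-1)\big[\ADD(T_{\Gamma'A})-\ADD(T_A)\big]+o(1).
\]
Put $A=e^x$ and integrate over $[0,y]$. The integral of the bracket telescopes and is at most $\log\Gamma'\cdot\ADD(T_{\Gamma'e^y})$. Summing Lemma~\ref{lem:est}(b) over $j$, with each probability also bounded by one, gives $\ADD(T_{\Gamma'e^y})\le2y/h+O(1)$. Divide by $y$, let $y\to\infty$ and $\Gamma'\downarrow\Gamma$, and use $\log\Gamma\le\Gamma-1$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:large}}
Let $\kappa_0=(p-1)/(2p\lambda_2)$, and fix $x\in(0,1]$ with $x^3\le\kappa_0\rho_1/4$. Choose
\[
r=\min\big(\mfR,\lfloor xb^{\chi/2}\rfloor\big),\qquad J=\lfloor\kappa_0b/r^2\rfloor .
\]
For large $\nu$ we have $r\ge r_0$, $r^2\ge x^2\nu/4$ and $J\ge\kappa_0b/(2r^2)$. Since $r^3\le x^3b$, it follows that $J\ge2r/\rho_1$. By \eqref{eq:density},
\[
(\rho/A)^{p-1}e^{pJg(r)}\le e^{-(p-1)b/2}.
\]

If $\rho_1=1$, then $W_r=r-1\le J$. If $\rho_1<1$, the event $W_r>J$ requires fewer than $r\le\rho_1J/2$ successes in $J$ independent trials with success probability $\rho_1$. Its probability is at most $e^{-\rho_1J/8}$, and in this case $J\ge\kappa_0b^{1/2}/2$.

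In both cases, Lemma~\ref{lem:est}(c) gives $\Prob(G)\le C\xi^{-2}\exp(-4\kappa_1b^\chi)$ for some $\kappa_1>0$ and all $\xi\le1$. Choose $\xi=\exp(-\kappa_1b^\chi)$ and the test of Lemma~\ref{lem:est}(a) with $i=1$. Then \eqref{eq:common} and \eqref{eq:density} give
\[
\delta+w\xi\le Cb\exp(-\kappa_1b^\chi),\qquad \varepsilon+(\mu-1)\le CM\exp(-\lambda_1x^2\nu/4).
\]
If $\log M\le\lambda_1x^2\nu/8$, both right sides are at most $Ce^{-\kappa\nu}$. The theorem follows from \eqref{eq:main1}, with $v\le Cb/A$ in general and $v=0$ for a static network. \hfill$\square$

\section{Proof of Corollary \ref{cor:alpha}}\label{app:alpha}
The function $A\mapsto\PFA(T_A)$ is nonincreasing. It equals $\beta$ for $A\le\Lambda_0=\rho/\beta$ and tends to zero as $A\to\infty$. Let $T_A^+\define\inf\{n:\Lambda_n>A\}$. On almost every path, $T_{A'}$ eventually equals $T_A$ as $A'\uparrow A$, and eventually equals $T_A^+$ as $A'\downarrow A$. Hence some $A$ satisfies $\PFA(T_A^+)\le\alpha\le\PFA(T_A)$. Randomizing between these two tests gives $T^{(\alpha)}$.

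It remains to show that its level $A$ is large. The fixed field in (a) satisfies \eqref{eq:density} with $r_0=\mfR$, so we treat both parts together. Put
\[
y=\log(4+4MA/\rho),\qquad r(j)=\min(\mfR,\lfloor\rho_1j/8\rfloor).
\]
Let $j$ be the least integer with $r(j)\ge r_0$ and $\lambda_1r(j)^2j/2\ge y$. By minimality, either $j\le C$, or $r(j-1)\ge r_0$ and $\lambda_1r(j-1)^2(j-1)/2<y$. In both cases,
\[
(j+1)\min(j+1,\mfR)^2\le Cy .
\]
Markov's inequality gives $\Prob(W_{r(j)}>j/2)\le1/4$. So Lemma~\ref{lem:est}(b) yields $\Prob(T^{(\alpha)}-t>j)\le1/2$. For $\alpha\le1/4$, Lemma~\ref{lem:est}(d) with $J=j+1$ now gives
\[
\tfrac14\le\Prob(0\le T^{(\alpha)}-t\le j)\le\alpha^{1-1/p}e^{Cy}.
\]
Since $\log M=o(|\log\alpha|)$, we conclude that $b\ge\kappa|\log\alpha|$ for small $\alpha$. As $\rho$ is fixed, we also get $A\ge1$ and $b/A\le\alpha^{\kappa}$, with a smaller $\kappa$. In (b), moreover, $\nu\ge\kappa|\log\alpha|^\chi$. The difference to be bounded equals $\Exc(T^{(\alpha)})$, so Theorems~\ref{thm:fixed}(a) and \ref{thm:large} complete the proof. \hfill$\square$

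\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}
We have $g(\mfR)<\infty$ if $p<1+\sigma^2/\gamma^2$. So the upper bound follows from Theorem~\ref{thm:fixed}(c) and \eqref{eq:Gamma}.

For the lower bound we use a special case of the nonlinear renewal theorem \cite[Thm.~4.1]{WOODROOFE}, with the Laplace transform of the limiting overshoot from \cite[Ch.~2]{WOODROOFE}. Let $S_n$ be a random walk with non-arithmetic increments of mean $q\in(0,\infty)$. Let $\psi_n$ be a function of the first $n$ increments that converges a.s.\ to a finite limit. If $\tau_x$ is the first time that $S_n+\psi_n$ reaches $x$, then
\begin{equation}\label{eq:renewal}
\lim_{x\to\infty}\Ex\,e^{-(S_{\tau_x}+\psi_{\tau_x}-x)}=\frac1q\exp\Big(-\sum_{j\ge1}\frac1j\Ex\,e^{-S_j^+}\Big).
\end{equation}

\emph{Step 1: a weighted competitor.} Fix $L$. Let $\Lambda_{n,m}\define\Prob(t\le n,O=o_m\mid\F_n)/\pi_n$. For positive weights $\omega_m$, put
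\[
\Lambda_n^\omega\define\sum_m\omega_m\Lambda_{n,m},\qquad T_A^\omega\define\inf\{n:\Lambda_n^\omega\ge A\}.
\]
Unit weights give $T_A$. Let $\Prob^{(m)}$ be the law under which source $o_m$ covers the field in every slot. With $Z_{k,m}$ as in Appendix~\ref{app:est} for $r=\mfR$, put $S_{n,m}\define\sum_{k=1}^n(Z_{k,m}-\log\beta)$. Under $\Prob^{(m)}$, this is a non-arithmetic random walk with drift
\[
\bar q_m=L\int\varphi_m\log(\varphi_m/\varphi)+|\log\beta|>0 .
\]

The law of the data given $O=o_m$ is a countable mixture of Gaussian product laws, each differing from $\Prob^{(m)}$ in finitely many slots. It is therefore equivalent to $\Prob^{(m)}$. The laws $\Prob^{(m)}$ are mutually singular, because the $\varphi_m$ are distinct. By Bayes' rule, the density of $\Prob(\cdot\mid O=o_{m'})$ with respect to $\Prob^{(m)}$ on $\F_n$ is
\[
\beta(1+M\Lambda_{n,m'})e^{-S_{n,m}} .
\]
This martingale converges $\Prob^{(m)}$-a.s.\ to a positive finite limit if $m'=m$, and to zero otherwise. Since $S_{n,m}\to\infty$, almost surely on $\{O=o_m\}$,
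\begin{equation}\label{eq:lock}
\log\Lambda_n^\omega-S_{n,m}\text{ has a finite limit},\qquad\Lambda_n^\omega/\Lambda_n\to\omega_m .
\end{equation}

\emph{Step 2: false alarms.} Condition on $O=o_m$, on the radius path, and on the data up to the slot in which the radius reaches $\mfR$. The later increments of $S_{n,m}$ are i.i.d., and $T_A^\omega\to\infty$ a.s.\ as $A\to\infty$. By \eqref{eq:renewal}, \eqref{eq:lock} and bounded convergence,
\[
\Ex\big[A/\Lambda^\omega_{T_A^\omega}\mid O=o_m\big]\to\frac{\mathcal L_m}{\bar q_m},\qquad\mathcal L_m\define\exp\Big(-\sum_{j\ge1}\frac1j\Ex^{(m)}e^{-S_{j,m}^+}\Big).
\]
Write $A\pi_n=(A/\Lambda_n^\omega)\cdot\Lambda_n^\omega/(1+\Lambda_n)$. The second factor is bounded and tends to $\omega_m$. Therefore
\begin{equation}\label{eq:pfa}
A\cdot\PFA(T_A^\omega)\to\frac1M\sum_m\frac{\omega_m\mathcal L_m}{\bar q_m}.
\end{equation}

\emph{Step 3: delays.} Let $z_n\define\max(0,\log\Lambda_0,\dots,\log\Lambda_n)$, and define $z_n^\omega$ in the same way from $\Lambda^\omega$. Then
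\[
\frac1y\int_0^y\big[(T_{e^x}-t)^+-(T^\omega_{e^x}-t)^+\big]dx=\frac1y\sum_{n\ge t}\big[(y-z_n)^+-(y-z_n^\omega)^+\big].
\]
Each term of the sum has absolute value at most $K\define\max_m|\log\omega_m|$. On $\{O=o_m\}$, \eqref{eq:lock} gives $z_n/n\to\bar q_m$ and $z_n^\omega-z_n\to\log\omega_m$. So the right side tends a.s.\ to $(\log\omega_m)/\bar q_m$ as $y\to\infty$. Its absolute value is at most $K(T_{e^{y+K}}-t)^+/y$, which is bounded in $L^2$ for $y\ge1$ by Lemma~\ref{lem:est}(b). Thus the expectations converge as well.

Suppose that $\sum_m(\omega_m-1)\mathcal L_m/\bar q_m<0$. By \eqref{eq:pfa}, $\PFA(T_A^\omega)<\PFA(T_A)$ for large $A$, and then $\Exc(T_A)\ge\ADD(T_A)-\ADD(T_A^\omega)$. Hence
\[
\liminf_{y\to\infty}\bar\Exc(y)\ge\frac1M\sum_m\frac{\log\omega_m}{\bar q_m}.
\]
Let $\bar{\mathcal L}$ be the average of the $\mathcal L_m$ with weights proportional to $1/\bar q_m$, and let $\omega_m\uparrow\bar{\mathcal L}/\mathcal L_m$. The numbers $d_m\define\mathcal L_m/\bar{\mathcal L}-1$ satisfy $\sum_md_m/\bar q_m=0$, so
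\begin{equation}\label{eq:lower}
\liminf_{y\to\infty}\bar\Exc(y)\ge\frac1M\sum_m\frac{d_m-\log(1+d_m)}{\bar q_m}.
\end{equation}

\emph{Step 4: the exponent.} We have
\[
\Ex^{(m)}e^{-S_{j,m}^+}=\int\min\big(\varphi_m^{\otimes jL},\beta^j\varphi^{\otimes jL}\big)\le e^{-jLh_m}.
\]
Chernoff's theorem \cite{CHERNOFF} states that $\int\min(\varphi_m^{\otimes L},\varphi^{\otimes L})=e^{-Lh_m+o(L)}$. The term $j=1$ is at least $\beta$ times this integral. Therefore $1-\mathcal L_m=e^{-Lh_m+o(L)}$, and all $d_m$ tend to zero as $L\to\infty$.

Choose $m$ with minimal $h_m$, and $m'$ with $h_{m'}>h_m$. Since $\bar{\mathcal L}\le1$,
\[
|d_m|+|d_{m'}|\ge|\mathcal L_m-\mathcal L_{m'}|=e^{-h+o(L)} .
\]
Finally, $d-\log(1+d)\ge d^2/4$ for $|d|\le1/2$, and every drift $\bar q_m$ is $O(L)$. So the right side of \eqref{eq:lower} is at least $e^{-2h+o(L)}$. \hfill$\square$

\end{document}
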